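# Blanket Messages in the Shuffle Model: Correlation and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many shuffle protocols hide one input-dependent message per user among input-independent *blanket* messages. For a randomizer with variation $\beta$ and ratio $q$, the analysis of Wang et al. uses $O(\beta q\log(1/\delta)/\epsilon^2)$ independent blanket messages. We study how many can be saved by arbitrary correlation, when the blanket alone must provide privacy, $\epsilon\le1$ and $\delta\le\epsilon^2/100$.

For every finite randomizer, an explicit optimization problem determines the least expected blanket size, up to a factor $O(\log(1/\delta))$, an additive constant and a constant-factor change of $\delta$. With $d$ inputs and $\epsilon\le\beta/12$, we construct blankets of size
$$O\Big(\frac{\beta q\,\min\{\log d,\log(1/\delta)\}}{\epsilon^2}+\frac{q\log(1/\delta)}{\epsilon}\Big).$$
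This is optimal up to constants for bit flipping and fully random hashing once $d$ exceeds a fixed polynomial in $\beta q/\epsilon^2$. For these randomizers, as $d\to\infty$, $k$ independent messages attain the best privacy curve of any blanket with at most $k$ messages.

## 1 Introduction

In the shuffle model of differential privacy (DP), the analyzer sees the users' messages but not their senders [1, 2]. A common protocol design has each user send one message that depends on the input, and adds blanket messages that do not [3, 4, 5]. Every blanket message must be encrypted, transmitted and shuffled, so their number is a basic cost of privacy.

Wang et al. [6] analyze these protocols in a single framework. It uses the total variation $\beta$ of the real message and a probability ratio $q$ between real and blanket messages, and it yields a blanket of size $O(\beta q\log(1/\delta)/\epsilon^2)$. Their lower bound concerns a given blanket distribution. Both bounds assume independent messages, and the authors identify correlated messages as lying outside their framework.

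Correlation can help. When one of $d$ symbols is sent in the clear, negative binomial counts give a blanket of size $O(d\log(1/\delta)/\epsilon)$, which saves a factor $1/\epsilon$ [7]. That method inserts many copies of every possible message. It is of no use for hashing or bit flipping, where the message space can be far larger than the blanket. This leaves open whether some other joint distribution achieves the saving for such randomizers.

### 1.1 Our Contributions

We allow the blanket to be any random multiset. Unless stated otherwise, $\epsilon\le1$ and $\delta\le\epsilon^2/100$.

First, we characterize the least blanket size for every finite randomizer, with the slack described in the abstract (Theorem 4.2). A Poisson process with clipped Gaussian intensity is always optimal to this accuracy. For hashing into $b$ bins, bit flipping and Hadamard response, the answer is
$$\min\{\beta q/\epsilon^2,\ \sqrt{d\beta q}/\epsilon\}$$
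up to $O(\log(1/\delta))$ and an additive constant, provided $d\ge b$ and $\epsilon\le\beta$ (Theorem 4.8, where $b$ is defined for all three). The polynomial saving from correlation thus ends at $d\approx\beta q/\epsilon^2$.

Second, we determine what remains on large domains. For every randomizer with $\epsilon\le\beta$, correlation can replace $\log(1/\delta)$ by $\log d$ in the $\epsilon^{-2}$ term (Theorem 4.4). For bit flipping and fully random hashing, this is optimal up to constants when $\epsilon\le\beta/12$ and $d\ge(C\beta q/\epsilon^2)^5$ (Theorem 5.2). For the same randomizers, independent messages become exactly optimal as $d\to\infty$ (Theorem 5.1).

### 1.2 Organization

Sections 2 and 3 cover earlier work and definitions. Section 4 gives the characterization and the constructions. Section 5 gives sharper lower bounds on large domains, and Section 6 concludes. The appendices contain the full proofs.

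## 2 Related Work

**Amplification with independent messages.** Balle et al. [8] introduced the privacy blanket and expressed its divergence through a sum of i.i.d. variables. Clone reductions [9] and the variation-ratio framework [6] reduce the analysis to a few counts. Su et al. [10] identify the best decomposition-based bound, and Takagi and Liew [11] compute its asymptotics. Both note a gap in the proof of the reduction lemma of [6]. We do not use that lemma. These works evaluate given message distributions, whereas we optimize over all joint distributions of the blanket.

**Correlated blanket messages.** The closest work is that of Ghazi et al. [7]. Their negative binomial noise is a Poisson variable with random intensity, and our constructions extend this idea. Murakami et al. [12] let the shuffler draw a dummy count for each symbol. Luo et al. [4] and Cheu and Zhilyaev [3] handle large domains with independent blankets. We know of no earlier characterization for general randomizers, or lower bound of order $\epsilon^{-2}$ against arbitrary blankets.

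**Optimal noise and proof techniques.** Gaussian noise is nearly optimal for broad classes of central mechanisms [13, 14]. Farokhi and Sandberg [15] design constrained additive noise through Fisher information. Our noise must be a multiset, and only its expected size is constrained. The proofs borrow the Cramér–Rao argument, a fixed-point change of density in the spirit of Lewis [16], the leave-one-out formula of ridge regression, and Lindeberg replacement.

## 3 Preliminaries

Logarithms are natural, $\ell=\log(1/\delta)$, and $c,C$ denote positive absolute constants that may change between uses. Except in Lemma 4.7 and Theorem 5.1, we assume
$$0<\epsilon\le1,\qquad 0<\delta\le\epsilon^2/100 .$$
The hockey-stick divergence is $D_{e^\epsilon}(P\|Q)=\sum_z(P(z)-e^\epsilon Q(z))_+$.

A randomizer $R$ assigns to each input $x\in[d]$, $d\ge2$, a distribution $R_x$ on a finite set $\mathbb Y$. Fix an input $x_0$ and put $\Delta_x=R_x-R_{x_0}$. Vector inequalities are coordinatewise, $v(A)=\sum_{y\in A}v_y$, and $D_\lambda$ is the diagonal matrix with diagonal $\lambda$.

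**Definition 3.1 (Variation and ratio).** $R$ is a $(\beta,q)$-randomizer if $\max_{x,x'}\frac12\|R_x-R_{x'}\|_1=\beta$ and some distribution $\omega>0$ satisfies $|R_x-R_{x'}|\le q\omega$ for all $x,x'$.

Necessarily $q\ge2\beta$. Parameters $(p,\beta,q_0)$ in the sense of [6] give $q=(1-1/p)q_0$, the combination that appears in its asymptotic bound.

### 3.1 Blankets in the Shuffle Model

A *blanket* is a random multiset $N\in\mathbb N^{\mathbb Y}$, independent of the inputs and the real messages. Its *size* is $\mathbb E|N|$, the expected number of messages. We write $N+R_x$ for $N+e_Y$, where $Y\sim R_x$ and $e_y$ is a unit vector.

**Definition 3.2 (Blanket complexity).** $N$ is an $(\epsilon,\delta)$-blanket for $R$ if $D_{e^\epsilon}(N+R_x\|N+R_{x'})\le\delta$ for all $x,x'$. The infimum of the sizes of such blankets is $m(R,\epsilon,\delta)$.

Equivalently, every $F:\mathbb N^{\mathbb Y}\to[0,1]$ satisfies $f_x\le e^\epsilon f_{x'}+\delta$, where $f_x=\mathbb EF(N+R_x)$. We call $N$ *independent* if it is a sum of independent multisets, each of which is Poisson or has at most one element. Restricting to these defines $m_{\rm ind}$.

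As in the multi-message accounting of [6], the definition takes no credit for other users' real messages. It implies $(\epsilon,\delta)$-DP for any number of users, even if all the others reveal their real messages. Conversely, suppose an $n$-user protocol of this form is $(\epsilon,\delta)$-DP in the ordinary sense. For fixed inputs, the other $n-1$ real messages together with $N$ form a blanket. Our lower bounds then apply to $\mathbb E|N|+n-1$.

Put $\nabla F(y)=\mathbb E[F(N+e_y)-F(N)]$, so that $f_x-f_{x_0}=\langle\Delta_x,\nabla F\rangle$. Let $\Pi\sim\mathrm{Poi}(\nu)$ have independent Poisson coordinates with means $\nu_y$. We use the standard facts
$$\mathbb E[(\Pi_y/\nu_y-1)F(\Pi)]=\mathbb E[F(\Pi+e_y)-F(\Pi)]=\frac{\partial}{\partial\nu_y}\mathbb EF(\Pi),\tag{1}$$
$$\log\mathbb E\,e^{\langle a,\Pi-\nu\rangle}\le\sum_ya_y^2\nu_y\qquad\text{if }\|a\|_\infty\le1.\tag{2}$$

## 4 The Size of an Optimal Blanket

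### 4.1 Main Results

In the following program, $\lambda$ represents the mean of the blanket and $\Sigma$ the covariance of a random intensity. An intensity must stay nonnegative, which motivates the constraint on $\Sigma_{yy}$.

**Definition 4.1 (Blanket program).** Let $\lambda>0$, and let $\Sigma$ be positive semidefinite with $\Sigma_{yy}\le\lambda_y^2$ for all $y$. The pair $(\lambda,\Sigma)$ is $(\epsilon,\delta)$-*feasible* if every $x$ has a vector $v_x$ with
$$\|\Delta_x-v_x\|_1\le\delta,\qquad |v_x|\le\epsilon\lambda,\qquad v_x^\top(D_\lambda+\Sigma)^{-1}v_x\le\epsilon^2 .$$
Let $V(R,\epsilon,\delta)$ be the infimum of $\|\lambda\|_1$ over feasible pairs, and $V_0(R,\epsilon,\delta)$ the infimum with $\Sigma=0$.

**Theorem 4.2 (Characterization).** For every randomizer $R$,
$$c\,V(R,\epsilon,8\delta)-1\ \le\ m(R,\epsilon,\delta)\ \le\ C\ell\,\big(V(R,\epsilon,\delta/8)+1\big).$$
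The same inequalities hold for $m_{\rm ind}$ and $V_0$.

For a $(\beta,q)$-randomizer, $\sum_y\Delta_x(y)^2/\omega_y\le2\beta q$. Hence $\lambda=(2\beta q/\epsilon^2+q/\epsilon)\omega$ is feasible with $\Sigma=0$, which recovers the rate of [6] when $\epsilon\le\beta$. The variation parameter also limits the gain from correlation.

**Corollary 4.3 (Largest saving).** For every $(\beta,q)$-randomizer,
$$m_{\rm ind}(R,\epsilon,64\delta)\le C\ell\,(1+\beta/\epsilon)\,\big(m(R,\epsilon,\delta)+1\big).$$

A different random intensity improves the logarithm.

**Theorem 4.4 (Sparse Laplace blanket).** Every $(\beta,q)$-randomizer with $\epsilon\le\beta$ satisfies
$$m(R,\epsilon,\delta)\le C\Big(\frac{\beta q\min\{\log d,\ell\}}{\epsilon^2}+\frac{q\ell}{\epsilon}\Big).$$

**Discussion on generating the blanket.** Our correlated blankets are drawn by one honest party, such as the shuffler in [12]. Alternatively, each of $n$ honest users can send an independent copy with probability $\min\{1,\ell/n\}$. At least one copy is sent except with probability $\delta$. This gives $(\epsilon,2\delta)$-DP and multiplies the size by at most $\ell$.

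### 4.2 Proof Sketch

A small blanket can have huge covariance by using rare or recognizable clusters, which an attacker would discard. Linear tests therefore do not suffice for the lower bound, and we work with Fisher information.

Let $N=N_0+\Pi$, where $N_0$ is a blanket of finite size and $\Pi\sim\mathrm{Poi}(\nu)$ is independent of it, with $\nu>0$. Define the score $\sigma_v$ and the information matrix $J$ by
$$\sigma_v=\mathbb E\Big[\sum_yv_y(\Pi_y/\nu_y-1)\ \Big|\ N\Big],\qquad v^\top Jv=\mathbb E\sigma_v^2 .$$
The first step shows that privacy makes this information small.

**Lemma 4.5 (Privacy bounds information).** Let $N_0$ be an $(\epsilon,\delta)$-blanket, and take $\nu=\mathbb EN_0+R_{x_0}+u$ with $u$ uniform on $\mathbb Y$. Every $x$ has a vector $v_x$ with
$$\|\Delta_x-v_x\|_1\le8\delta,\qquad |v_x|\le16\epsilon\nu,\qquad v_x^\top Jv_x\le C\epsilon^2 .$$

The second step is the main lemma. It involves neither privacy nor a randomizer.

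**Lemma 4.6 (Information bound for random multisets).** For any $N=N_0+\Pi$ as above, $J$ is invertible, and there are $\lambda\ge16\,\mathbb EN$ and $\Sigma\succeq0$ with
$$J^{-1}\preceq D_\lambda+\Sigma,\qquad\Sigma_{yy}\le\lambda_y^2,\qquad\|\lambda\|_1\le44\,\mathbb E|N| .$$
If $N_0$ is an independent blanket, one may take $\Sigma=0$.

Its proof fits a ridge regression to the messages. The fitted vector has squared norm at most $|N|/4$ however the messages are correlated, yet it responds almost linearly to one more message. The third step turns a feasible pair into a blanket.

**Lemma 4.7 (Gaussian blanket).** Let $0<\epsilon\le1$ and $0<\delta<1$. Let $(\lambda,\Sigma)$ be $(\epsilon,\delta/8)$-feasible with $\lambda\ge R_{x_0}$, and set $L=64\log(28/\delta)$. Draw
$$g\sim\mathcal N(0,L\Sigma),\qquad\Lambda=L\lambda+(L\lambda+g)_+,\qquad N\sim\mathrm{Poi}(\Lambda).$$
Then $N$ is an $(\epsilon,\delta)$-blanket of size at most $3L\|\lambda\|_1$.

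*Proof of Theorem 4.2.* Lemmas 4.5 and 4.6 give $\|\lambda\|_1\le88(\mathbb E|N_0|+1)$, $|v_x|\le\epsilon\lambda$ and $v_x^\top(D_\lambda+\Sigma)^{-1}v_x\le C\epsilon^2$. Taking $C\ge1$, the pair $(C\lambda,C\Sigma)$ is $(\epsilon,8\delta)$-feasible. This proves the lower bounds. For the upper bounds, add $R_{x_0}$ to $\lambda$, which preserves feasibility, and apply Lemma 4.7. Its blanket is Poisson when $\Sigma=0$. ∎

*Proof of Corollary 4.3.* An $(\epsilon,8\delta)$-feasible pair satisfies $v_x^\top D_\lambda^{-1}v_x\le\epsilon\|v_x\|_1\le\epsilon(2\beta+\epsilon)$. So $((1+2\beta/\epsilon)\lambda,0)$ is also feasible. Combine the lower bound of Theorem 4.2 with Lemma 4.7. ∎

### 4.3 Blanket Complexity of Common Randomizers

Let $b\ge2$ and $0<\tau\le1$. Let $\Omega_1,\dots,\Omega_d\subseteq\mathbb Y$ be pairwise independent events of probability $1/b$ under a distribution $\omega>0$. We call
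$$R_x=(1+\tau\varphi_x)\,\omega,\qquad\varphi_x=b\mathbf 1_{\Omega_x}-1,$$
a *design randomizer*. It is *fully independent* if the events are mutually independent. It has $\beta=\tau(1-1/b)$, and we take $q=\tau b$, so that $\beta q=\tau^2(b-1)$. Table 1 lists examples. For hashing, a message is a pair $(h,v)$ and $\Omega_x=\{h(x)=v\}$.

**Table 1: Design randomizers.**

| Randomizer | $b$ | $\tau$ | Independence |
|---|---|---|---|
| Bit flipping with probability $f<1/2$ [3] | $1/f$ | $\frac{1-2f}{1-f}$ | full |
| Hashed balls-into-bins [4] | number of bins | $1$ | pairwise if $h$ is pairwise independent, full if $h$ is uniformly random |
| $\epsilon_0$-private local hashing [17] | number of bins | $\frac{e^{\epsilon_0}-1}{e^{\epsilon_0}+b-1}$ | as in the previous row |
| One-block Hadamard response [18] | $2$ | $\frac{e^{\epsilon_0}-1}{e^{\epsilon_0}+1}$ | pairwise |

**Theorem 4.8 (Transition in the domain size).** Let $R$ be a design randomizer with $d\ge b$ and $\epsilon\le\beta$. Put $m_*=\min\{\beta q/\epsilon^2,\sqrt{d\beta q}/\epsilon\}$. Then
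$$c\,m_*-1\le m(R,\epsilon,\delta)\le C\ell\,m_*,\qquad m_{\rm ind}(R,\epsilon,\delta)\ge c\,\beta q/\epsilon^2-1 .$$

At $d=b$ we have $m_*\le q/\epsilon$, so the factor $\beta/\epsilon$ in Corollary 4.3 is attained up to logarithms.

## 5 Lower Bounds on Large Domains

For a design randomizer, let $\delta_k(\epsilon)$ be the hockey-stick divergence between two distinct inputs when the blanket consists of $k$ i.i.d. messages from $\omega$. It depends only on $k,\epsilon,b,\tau$.

**Theorem 5.1 (Optimality of independent messages).** Let $R$ be a fully independent design randomizer. For every $\epsilon\ge0$ and every blanket $N$ of finite size,
$$\max_{x,x'}D_{e^\epsilon}(N+R_x\|N+R_{x'})\ \ge\ \mathbb E\,\delta_{|N|}(\epsilon)-C(1+e^\epsilon)\sqrt{\frac{\beta q\,(\mathbb E|N|+1)}{d}} .$$
Moreover, $\delta_k(\epsilon)$ is nonincreasing in $k$.

Fix $b,\tau,k,\epsilon$. The best $\delta$ achievable with at most $k$ blanket messages therefore converges to $\delta_k(\epsilon)$ as $d\to\infty$. The reason is that the real message is independent of the blanket. Any plausible candidate for it must look independent of all the other messages, and such candidates hide it no better than i.i.d. samples do.

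**Theorem 5.2 (Tight rate).** There is an absolute constant $C_0$ with the following property. Every fully independent design randomizer with $\epsilon\le\beta/12$ and $d\ge(C_0\beta q/\epsilon^2)^5$ satisfies
$$m(R,\epsilon,\delta)=\Theta\Big(\frac{\beta q\min\{\log d,\ell\}}{\epsilon^2}+\frac{q\ell}{\epsilon}\Big),$$
with absolute implied constants.

Thus Theorem 4.4 is tight in this range. Taking also $d\ge1/\delta$ shows that the factor $\ell$ in the upper bound of Theorem 4.2 cannot be removed.

## 6 Conclusion

We characterized the cost of hiding one message in an arbitrary input-independent blanket, up to one logarithmic factor and a constant-factor change of $\delta$. For design randomizers, correlation saves a polynomial factor on small domains. For fully independent ones, its advantage vanishes as the domain grows. The exact logarithm for general randomizers remains open. Our results do not cover protocols that drop real messages depending on the blanket, or that send several input-dependent messages per user.

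## A Proof of Lemma 4.5

By (1), every $F$ with $\mathbb EF(N)^2<\infty$ satisfies
$$\mathbb E[\sigma_vF(N)]=\langle v,\nabla F\rangle.\tag{3}$$

**Truncation.** Let $A$ be either $\{\Delta_x>16\epsilon\nu\}$ or $\{\Delta_x<-16\epsilon\nu\}$. Put $\eta=|\Delta_x(A)|\ge16\epsilon\nu(A)$ and $T=\lfloor2\nu(A)\rfloor+1$. Apply the test $F(z)=\min\{z(A),T\}$ with the blanket $N_0$. Markov's inequality gives
$$|f_x-f_{x_0}|=\eta\,\mathbb P[N_0(A)<T]\ge\eta/2 .$$
Since $f_{x_0}\le\nu(A)$, privacy in both directions gives
$$|f_x-f_{x_0}|\le2\epsilon f_{x_0}+T\delta\le4\epsilon\nu(A)+\delta\le\eta/4+\delta .$$
Hence $\eta\le4\delta$. The vector $v=v_x=\Delta_x\mathbf 1[|\Delta_x|\le16\epsilon\nu]$ therefore has the first two properties.

**Information.** By post-processing, $N$ is an $(\epsilon,\delta)$-blanket. By (3), $N+R_x$ has density $U_x=1+\sigma_{R_x}$ relative to the law of $N$. Write $U=U_{x_0}$. Then $U_x-U=\sigma_{\Delta_x}$ and
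$$\mathbb EU^2\le1+\sum_yR_{x_0}(y)^2/\nu_y\le2 .$$
Privacy in both directions gives $\mathbb E(|\sigma_{\Delta_x}|-2\epsilon U)_+\le2\delta$. Also $\mathbb E|\sigma_{\Delta_x-v}|\le2\|\Delta_x-v\|_1\le16\delta$. So $W=(|\sigma_v|-2\epsilon U)_+$ has $\mathbb EW\le18\delta$.

Jensen's inequality and the Poisson fourth-moment formula give
$$\mathbb EW^4\le\mathbb E\sigma_v^4\le\sum_y\frac{v_y^4}{\nu_y^3}+3\Big(\sum_y\frac{v_y^2}{\nu_y}\Big)^2\le2(16\epsilon)^3+3(32\epsilon)^2\le C\epsilon^2,$$
where we used $\|v\|_1\le2$. By Hölder's inequality and $\delta\le\epsilon^2$,
$$\mathbb EW^2\le(\mathbb EW)^{2/3}(\mathbb EW^4)^{1/3}\le C\epsilon^2 .$$
Since $|\sigma_v|\le2\epsilon U+W$, we obtain $\mathbb E\sigma_v^2\le C\epsilon^2$. ∎

## B Proof of Lemma 4.6

Write $\mu=\mathbb EN>0$ and $M=\|\mu\|_1$. Suppose $\sigma_v=0$. Applying (3) to $F(z)=\min\{z_y,k\}$ gives $v_y\mathbb P[N_y<k]=0$ for every integer $k$, so $v=0$. Thus $J$ is invertible. Taking $v=J^{-1}\nabla F$ in (3) and using Cauchy–Schwarz gives
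$$(\nabla F)^\top J^{-1}\nabla F\le\mathbb EF(N)^2 .\tag{4}$$

For an independent blanket, $\mathrm{Cov}(N)\preceq D_\mu$. Centered linear functions in (4) then give $J^{-1}\preceq D_\mu$, so $\lambda=16\mu$ and $\Sigma=0$ suffice. We turn to general blankets.

**Choice of $\lambda$ and $\Sigma$.** For $\lambda>0$, put
$$B=D_\lambda^{-1/2}J^{-1}D_\lambda^{-1/2},\qquad S=(B-I)_+,$$
where the positive part acts on eigenvalues. We have $0\le S_{yy}\le(J^{-1})_{yy}/\lambda_y$. So the continuous map $\lambda\mapsto(16\mu_y+S_{yy})_y$ sends the box
$$16\mu_y\le\lambda_y\le16\mu_y+(J^{-1})_{yy}/(16\mu_y)$$
into itself. Brouwer's theorem provides $\lambda$ with $\lambda_y=16\mu_y+S_{yy}$.

Set $\Sigma=D_\lambda^{1/2}SD_\lambda^{1/2}$. Then $\Sigma_{yy}=\lambda_yS_{yy}\le\lambda_y^2$, and $B\preceq I+S$ gives $J^{-1}\preceq D_\lambda+\Sigma$. With $T=\operatorname{tr}S$ we have $\|\lambda\|_1=16M+T$. It remains to prove $T\le28M$.

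**The test function.** Let $H=B^{-1}S$. The matrices $B,S,H$ commute, $0\preceq H\preceq I$, and $H\preceq S$. Define $\psi_y=H^{1/2}e_y/\sqrt{\lambda_y}$, so that $\sum_y\lambda_y\psi_y\psi_y^\top=H$. For a multiset $z$, set
$$A=I+\sum_yz_y\psi_y\psi_y^\top,\qquad F(z)=A^{-1}\sum_yz_y\psi_y,$$
$$s_y=\langle F(z),\psi_y\rangle,\qquad t_y=\psi_y^\top A^{-1}\psi_y .$$
Pairing $AF=\sum_yz_y\psi_y$ with $F$ gives
$$\|F(z)\|_2^2=\sum_yz_y(s_y-s_y^2)\le|z|/4.\tag{5}$$
Multiplication by $A+\psi_y\psi_y^\top$ verifies that
$$F(z+e_y)=F(z)+\gamma_yA^{-1}\psi_y,\qquad\gamma_y=\frac{1-s_y}{1+t_y}.$$
Evaluate these quantities at $z=N$. The matrix with columns $\sqrt{\lambda_y}\,\nabla F(y)$ is $G=\mathbb E[A^{-1}H^{1/2}D_\gamma]$. Summing (4) over the coordinates of $F$ and using (5) gives $\operatorname{tr}(GBG^\top)\le M/4$. Hence
$$\operatorname{tr}(GB^{1/2}S^{1/2})\le\tfrac12\sqrt{MT}.\tag{6}$$

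**A lower bound on the same trace.** Split $D_\gamma=I+(D_\gamma-I)$. Since $A^{-1}\succeq2I-A$ and $\mu\le\lambda/16$, we have $\mathbb EA^{-1}\succeq\frac{15}{16}I$. The first part therefore contributes $\operatorname{tr}(\mathbb E[A^{-1}]S)\ge\frac{15}{16}T$.

The second part has absolute value at most
$$\mathbb E\big[\|B^{1/2}A^{-1}H^{1/2}\|_{\rm F}\ \|(D_\gamma-I)S^{1/2}\|_{\rm F}\big],$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Both $A^{-1}$ and $H^{1/2}$ are contractions and $B\preceq I+S$. So the square of the first factor is at most $\operatorname{tr}H+\operatorname{tr}S\le2T$.

The square of the second factor is $\sum_y(\gamma_y-1)^2S_{yy}\le\sum_y\lambda_y(\gamma_y-1)^2$. Moreover,
$$|\gamma_y-1|\le|s_y|+\tfrac12\sqrt{t_y},\qquad\sum_y\lambda_ys_y^2=F^\top HF\le\frac{|N|}4,\qquad\sum_y\lambda_yt_y=\operatorname{tr}(A^{-1}H)\le T .$$
The second factor is thus at most $\frac12(\sqrt{|N|}+\sqrt T)$. Combining these bounds with (6),
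$$\tfrac{15}{16}T-\sqrt{T/2}\,\big(\sqrt M+\sqrt T\big)\le\tfrac12\sqrt{MT}.$$
This gives $\sqrt T\le5.25\sqrt M$, so $T\le28M$. ∎

## C Proof of Lemma 4.7

The size bound follows from $\mathbb E|g_y|\le\sqrt L\,\lambda_y$. Fix $F$ with values in $[0,1]$, and put $U=\sum_yR_{x_0}(y)N_y/\Lambda_y$. Since $\Lambda\ge LR_{x_0}$, (1) and (2) give
$$\mathbb E[UF(N)]=f_{x_0},\qquad\mathbb Ee^{t(U-1)}\le e^{t^2/L}\quad(|t|\le L).\tag{7}$$

For an input $x$, let $a=(D_\lambda+\Sigma)^{-1}v_x$, so that $a^\top D_\lambda a+a^\top\Sigma a\le\epsilon^2$. Cauchy–Schwarz gives $|(\Sigma a)_y|\le\epsilon\lambda_y$. Since $D_\lambda a=v_x-\Sigma a$, it follows that $|a_y|\le2\epsilon$.

Let $I_y=\mathbf 1[g_y>-L\lambda_y]$, so that $\mathbb P[I_y=0]\le e^{-L/2}$. Define
$$\xi_x=\frac{\langle a,g\rangle}{L}+\sum_yI_y\lambda_ya_y\Big(\frac{N_y}{\Lambda_y}-1\Big).$$
The function $\Phi(\Lambda)=\mathbb E[F(N)\mid\Lambda]$ has $|\partial_y\Phi|\le1$ by (1), so it is Lipschitz as a function of $g$. Gaussian integration by parts for the first term of $\xi_x$, and (1) for the second, give
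$$\mathbb E[\xi_xF(N)]=\sum_y\big((\Sigma a)_y+\lambda_ya_y\big)\mathbb E[I_y\partial_y\Phi]=\sum_yv_x(y)\,\mathbb E[I_y\partial_y\Phi].$$
On the other hand, $f_x-f_{x_0}=\sum_y\Delta_x(y)\,\mathbb E\,\partial_y\Phi$. Since $\|v_x\|_1\le3$,
$$\big|f_x-\mathbb E[(U+\xi_x)F(N)]\big|\le\delta/8+3e^{-L/2}.\tag{8}$$

Apply (2) conditionally on $g$, using $\Lambda\ge L\lambda$, and then average over $g$. This gives $\mathbb Ee^{t\xi_x/\epsilon}\le e^{t^2/L}$ for $|t|\le L/2$. Now write
$$(U+\xi_x)-e^\epsilon(U+\xi_{x'})=(e^\epsilon-1)(W-1).$$
Here $W$ is a linear combination of $\xi_x/\epsilon$, $\xi_{x'}/\epsilon$ and $U-1$, with coefficients of total absolute value at most $4$. By convexity, $\mathbb Ee^{tW}\le e^{16t^2/L}$ for $0\le t\le L/8$. Taking $t=L/32\ge1$ yields
$$\mathbb E(W-1)_+\le\mathbb Ee^{t(W-1)}\le e^{-L/64}.$$
With (8),
$$f_x-e^\epsilon f_{x'}\le2e^{-L/64}+4\big(\delta/8+3e^{-L/2}\big)\le\delta .\qquad∎$$

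## D Proof of Theorem 4.4

The bound with $\ell$ in place of the minimum follows from the feasible pair given after Theorem 4.2. We prove the bound with $\log d$.

**Construction.** Replace $\omega$ by $(\omega+R_{x_0})/2$ and $q$ by $2q$. Put $h_x=\Delta_x/\omega$. Then $|h_x|\le q$, $\mathbb E_\omega h_x=0$ and $\mathbb E_\omega h_x^2\le2\beta q$. For a large absolute constant $\kappa$, set
$$a=\epsilon/40,\qquad M=\kappa\big(\beta q\log d/\epsilon^2+q\ell/\epsilon\big).$$
Draw $\theta_1,\dots,\theta_d$ independently. Each is $0$ with probability $1-1/d$, and otherwise has density $\pi(t)=\frac a2e^{-a|t|}$. Let
$$\rho=\max\Big\{M/2,\ M+\sum_x\theta_xh_x\Big\},\qquad N\sim\mathrm{Poi}(\rho\,\omega).$$
The size is at most $M+2\beta\,\mathbb E\|\theta\|_1=M+2\beta/a=O(M)$.

Let $\mathcal E$ be the event $q\|\theta\|_1\le M/4$. Since $\mathbb Ee^{a\|\theta\|_1/2}=(1+1/d)^d\le e$, we have $\mathbb P[\mathcal E^c]\le e^{1-aM/(8q)}$.

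Fix $x$ and $F$ with values in $[0,1]$, and define
$$\Phi(\theta)=\mathbb E[F(N)\mid\theta],\qquad\Psi(\theta)=\sum_y\Delta_x(y)\,\mathbb E[F(N+e_y)\mid\theta].$$
Then $f_x-f_{x_0}=\mathbb E\Psi$ and $|\Psi|\le2$. By (1), $\Phi$ is $2$-Lipschitz in $\theta_x$, and $\partial\Phi/\partial\theta_x=\Psi$ on $\mathcal E$.

**The case $\theta_x\ne0$.** Integration by parts against $\pi$ gives
$$|\mathbb E[\Psi;\theta_x\ne0]|\le a\,\mathbb EF(N)+4\,\mathbb P[\mathcal E^c].\tag{9}$$

**The case $\theta_x=0$.** Fix $\theta\in\mathcal E$ with $\theta_x=0$, so that $\rho\ge3M/4$. Let $Q_t$ be the law of $N$ when $\theta_x$ is changed to $t$. Put
$$\xi(z)=\sum_yz_y\frac{h_x(y)}{\rho_y},\qquad W(z)=\sum_yz_y\frac{h_x(y)^2}{\rho_y^2},\qquad W_0=\frac{8\beta q}{M}.$$
Under $Q_0$ we have $\Psi=\mathbb E[\xi F]$ and $\mathbb E\xi^2=\mathbb EW\le3\beta q/M\le1$. The coefficients of $W$ are at most $2q^2/M^2$. Applying (2) to $WM^2/(2q^2)$ gives
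$$Q_0[W>W_0]\le e^{-\beta M/q}\le\delta^\kappa .$$
By Cauchy–Schwarz, this event contributes at most $\delta^{\kappa/2}$ to $|\Psi|$.

Now suppose $W(z)\le W_0$ and $|\xi(z)|=4ar$ with $r\ge1$. Let $t_0=a/W_0$. Consider $t$ with the sign of $\xi(z)$ and $t_0\le|t|\le2t_0$. Then $|t|\le M/(4q)$, so no clipping occurs and $|th_x/\rho|\le1/3$. The total intensity is unchanged, and $\log(1+u)\ge u-u^2$ for $|u|\le1/3$. Hence
$$\log\frac{Q_t(z)}{Q_0(z)}-a|t|\ \ge\ |t|\big(4ar-|t|W_0-a\big)\ \ge\ at_0r .$$
For large $\kappa$, we have $at_0=a^2M/(8\beta q)\ge2+\log d$. Therefore
$$\int Q_t(z)\pi(t)\,dt\ \ge\ \tfrac12at_0\,e^{at_0r}Q_0(z)\ \ge\ dr\,Q_0(z).$$
It follows that every $z$ with $W(z)\le W_0$ satisfies
$$\big(1-\tfrac1d\big)|\xi(z)|\,Q_0(z)\le4a\Big[\big(1-\tfrac1d\big)Q_0(z)+\tfrac1d\int Q_t(z)\pi(t)\,dt\Big].$$
Indeed, this is immediate when $|\xi(z)|<4a$, and it was just shown otherwise. The bracket is the law of $N$ given the coordinates of $\theta$ other than $\theta_x$. Summing against $F$ and averaging over these coordinates,
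$$|\mathbb E[\Psi;\theta_x=0]|\le4a\,\mathbb EF(N)+\delta^{\kappa/2}+2\,\mathbb P[\mathcal E^c].\tag{10}$$

**Combining the cases.** The intensity is at least $(M/4)R_{x_0}$, so (7) holds with $L=M/4$. Hence
$$\mathbb EF(N)\le2f_{x_0}+\mathbb P[U<1/2]\le2f_{x_0}+e^{-M/64}.$$
Note that $M\ge\kappa\ell$. For large $\kappa$, (9) and (10) now give $|f_x-f_{x_0}|\le\frac\epsilon4f_{x_0}+\frac\delta{10}$ for every $x$. Since $1+\epsilon/4\le e^\epsilon(1-\epsilon/4)$, we conclude that $f_x\le e^\epsilon f_{x'}+\delta$. ∎

## E Proof of Theorem 4.8

Put $w=b-1$, so that $1\le w\le d-1$ and $\beta q=\tau^2w$. In $L^2(\omega)$, the $\varphi_x$ are orthogonal with squared norm $w$. Also $|\varphi_x|\le w$. The hypotheses give $q/\epsilon\le2m_*$ and $m_*\ge1$. By Theorem 4.2, it suffices to estimate $V$ and $V_0$.

**Upper bound.** We already know that $V\le2\beta q/\epsilon^2+q/\epsilon$. For the other bound, take
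$$\Sigma=\frac{2\tau^2}{\epsilon^2}\sum_x(\varphi_x\omega)(\varphi_x\omega)^\top,\qquad\lambda_y=\sqrt{\Sigma_{yy}}+\frac{q\omega_y}{\epsilon}.$$
Since $\Delta_x\Delta_x^\top\preceq\epsilon^2\Sigma$, this pair is feasible with $v_x=\Delta_x$. Jensen's inequality gives $\|\lambda\|_1\le\sqrt{2d\beta q}/\epsilon+q/\epsilon$.

**Lower bound.** Let $(\lambda,\Sigma)$ be $(\epsilon,8\delta)$-feasible, and put $M=\|\lambda\|_1$. The set $\mathbb Y_0=\{\lambda\le100M\omega\}$ has $\omega(\mathbb Y_0^c)\le1/100$. Let $a_x=\varphi_x\mathbf 1_{\mathbb Y_0}$. Below, $\operatorname{avg}$ is the average over $x\ne x_0$.

The function $h=\operatorname{avg}\varphi_x(\varphi_x-\varphi_{x_0})$ has mean $w$. By pairwise independence,
$$\|h\|_{L^2(\omega)}\le\sqrt{w^2+\frac{w^3}{d-1}}+w\sqrt{\frac{w}{d-1}}\le\frac52w .$$
Hence $\mathbb E_\omega[h\mathbf 1_{\mathbb Y_0}]\ge3w/4$. Since $8\delta\le\tau/4$,
$$\operatorname{avg}\langle a_x,v_x\rangle\ge\tfrac34\tau w-8\delta w\ge\tfrac12\tau w .$$

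Feasibility gives $\langle a_x,v_x\rangle^2\le\epsilon^2a_x^\top(D_\lambda+\Sigma)a_x$. We have $a_x^\top D_\lambda a_x\le100Mw$. For $g\sim\mathcal N(0,\Sigma)$, Bessel's inequality applied to $\mathbf 1_{\mathbb Y_0}g/\omega$ gives
$$\sum_xa_x^\top\Sigma a_x=\mathbb E\sum_x\langle a_x,g\rangle^2\le w\sum_{y\in\mathbb Y_0}\frac{\lambda_y^2}{\omega_y}\le100M^2w .$$
Together these imply
$$\frac{\beta q}{400\,\epsilon^2}\le M+\frac{M^2}{d-1},$$
so $M\ge c\,m_*$. When $\Sigma=0$, the last term is absent and $M\ge\beta q/(400\epsilon^2)$. ∎

## F Proof of Theorem 5.1

We use a standard maximal inequality. Let $\mathcal H$ be a family of subsets of $[r]$ with VC dimension at most $v$, where $v\ge1$. For independent centered $X_1,\dots,X_r$,
$$\mathbb E\sup_{H\in\mathcal H}\Big|\sum_{j\in H}X_j\Big|\le C\Big(v\sum_j\mathbb EX_j^2\Big)^{1/2}.\tag{11}$$
This follows from symmetrization, Dudley's entropy bound, and the VC covering bound for the measure with weights proportional to $X_j^2$ [19, §§2.2, 2.3, 2.6].

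**Divergence as a posterior mean.** Let $r=\lfloor d/2\rfloor$ and $\zeta_j=(R_{2j-1}-e^\epsilon R_{2j})/\omega$. Draw $Y\sim\omega$ independently of $N$. The variables $\zeta_j(Y)$ are i.i.d., and we let $\zeta$ have their common law. Put $Z=N+e_Y$ and $w_y(z)=\mathbb P[Y=y\mid Z=z]$. By definition,
$$D_{e^\epsilon}(N+R_{2j-1}\|N+R_{2j})=\mathbb E\Big(\sum_yw_y(Z)\zeta_j(y)\Big)_+.\tag{12}$$
For $k$ i.i.d. blanket messages, the posterior is uniform over the $k+1$ positions. This recovers the formula of [8]:
$$\delta_k(\epsilon)=\mathbb E\Big(\frac1{k+1}\sum_{i=0}^k\zeta^{(i)}\Big)_+,\tag{13}$$
where the $\zeta^{(i)}$ are independent copies of $\zeta$.

For any probability vector $(w_0,\dots,w_k)$, averaging over permutations and applying Jensen's inequality gives
$$\mathbb E\Big(\sum_iw_i\zeta^{(i)}\Big)_+\ge\delta_k(\epsilon).\tag{14}$$
Zero weights are allowed, so $\delta_k$ is nonincreasing.

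**Replacement.** For a multiset $n$, let $\mathcal H(n)$ consist of the sets
$$\Big\{j\in[r]:\ \sum_{y:\,n_y>0}\alpha_y\zeta_j(y)>t\Big\},\qquad\alpha_y,t\in\mathbb R .$$
These are traces of halfspaces, so $\mathcal H(n)$ has VC dimension at most $|n|+1$. With $p_u=\mathbb P[\zeta>u]$, define
$$\eta(y,n)=\int\sup_{H\in\mathcal H(n)}\Big|\frac1r\sum_{j\in H}\big(\mathbf 1[\zeta_j(y)>u]-p_u\big)\Big|\,du .$$

Fix $Z=z$. In $\frac1r\sum_j(\sum_yw_y\zeta_j(y))_+$, replace $\zeta_j(y)$ by a fresh copy $\zeta^{(y)}$, common to all $j$. Do this for one $y$ in the support of $z$ at a time. At the step for $y$, condition on the earlier copies and let $s_j$ be the sum of the other terms. The expected decrease is
$$w_y\int\frac1r\sum_j\mathbf 1[s_j+w_yu>0]\,\big(\mathbf 1[\zeta_j(y)>u]-p_u\big)\,du .$$
The set $\{j:s_j+w_yu>0\}$ belongs to $\mathcal H(z-e_y)$. So the decrease is at most $w_y\,\eta(y,z-e_y)$.

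After all replacements, (14) bounds the expectation below by $\delta_{|z|-1}(\epsilon)$. The average of (12) over $j$ is therefore at least
$$\mathbb E\,\delta_{|N|}(\epsilon)-\mathbb E\sum_yw_y(Z)\,\eta(y,Z-e_y)=\mathbb E\,\delta_{|N|}(\epsilon)-\mathbb E\,\eta(Y,N).$$

**The error.** Since $Y$ is independent of $N$, (11) applies conditionally on $N$. It gives
$$\mathbb E\,\eta(Y,N)\le C\sqrt{\frac{\mathbb E|N|+1}{r}}\int\sqrt{p_u(1-p_u)}\,du .$$
Up to an additive constant, $\zeta=\tau b(\mathbf 1_{\Omega_1}-e^\epsilon\mathbf 1_{\Omega_2})$. Hence $p_u(1-p_u)$ is at most $1/b$ and vanishes outside an interval of length $(1+e^\epsilon)\tau b$. The integral is at most $(1+e^\epsilon)\tau\sqrt b\le(1+e^\epsilon)\sqrt{2\beta q}$. ∎

## G Proof of Theorem 5.2

Theorem 4.4 gives the upper bound. Let $N$ be an $(\epsilon,\delta)$-blanket of size $M$. For large $C_0$, the hypotheses imply $d\ge b$, $d\ge\beta q/\epsilon^2$ and $\log d\ge500$. We bound $M$ below by each term separately.

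**The term $q\ell/\epsilon$.** Let $\mathbb Y_0=\{\mathbb EN\le100M\omega\}$, so that $\omega(\mathbb Y_0^c)\le1/100$. The average of $b\mathbf 1_{\Omega_x}$ over $x\ne x_0$ has squared $L^2(\omega)$ norm $1+\frac{b-1}{d-1}\le2$. So some $x\ne x_0$ has $b\,\omega(\Omega_x\setminus\mathbb Y_0)\le\sqrt2/10$. For $A=\Omega_x\cap\mathbb Y_0$,
$$\Delta_x(A)\ge\beta-\tau\sqrt2/10\ge\tau/3,\qquad\mathbb EN(A)\le100M/b .$$

Let $c_j=\mathbb P[N(A)\le j]$. Apply privacy to the event that at most $j$ messages lie in $A$. This gives
$$\tfrac\tau3\,(c_j-c_{j-1})\le2\epsilon c_j+\delta .$$
Since $6\epsilon/\tau\le1/2$, the quantity $c_j+\delta/(2\epsilon)$ grows by a factor of at most $e^{12\epsilon/\tau}$ per step. Starting from $c_{-1}=0$,
$$\mathbb P[N(A)<j]\le\frac{\delta}{2\epsilon}\,e^{12\epsilon j/\tau}.$$
Take $j=\lfloor\tau\log(\epsilon/\delta)/(12\epsilon)\rfloor\ge\tau\ell/(48\epsilon)$. Then $\mathbb EN(A)\ge j/2$, and so $M\ge c\,q\ell/\epsilon$. In particular, $M$ is at least a positive constant.

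**The other term.** Put $s=\min\{\log d,\ell\}$. If $s<500$, Theorem 4.8 and the preceding bound give $M\ge c\,\beta qs/\epsilon^2$. Assume $s\ge500$.

We use the reverse Chernoff bound of [20]. Let $X\sim\mathrm{Bin}(n,p)$, with $0<p,\eta\le1/2$ and $\eta^2np\ge3$. Then each of the events $X\ge(1+\eta)np$ and $X\le(1-\eta)np$ has probability at least $e^{-9\eta^2np}$. Choose
$$p=1/b,\qquad\eta=2\epsilon/\tau,\qquad n=\Big\lfloor\frac{\tau^2bs}{288\,\epsilon^2}\Big\rfloor,$$
so that $3\le\eta^2np\le s/72$. For $k=n-1$, the average in (13) equals
$$1-e^\epsilon+\tau(bX/n-1)-e^\epsilon\tau(bX'/n-1),$$
with $X,X'$ independent $\mathrm{Bin}(n,1/b)$ variables. It is at least $2\epsilon$ when $X\ge(1+\eta)np$ and $X'\le(1-\eta)np$. Hence $\delta_{n-1}(\epsilon)\ge2\epsilon e^{-s/4}$.

Suppose $M\le n/2$. Then $|N|\le n-1$ with probability at least $1/2$. Since $n\le\beta q\log d/\epsilon^2$, Theorem 5.1 gives
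$$\delta\ \ge\ \frac\epsilon2\,\delta^{1/4}+\frac\epsilon2\,d^{-1/4}-C\,\frac{\beta q}{\epsilon}\sqrt{\frac{\log d}{d}} .$$
For large $C_0$, the condition $d\ge(C_0\beta q/\epsilon^2)^5$ makes the second term at least as large as the subtracted one. The first term exceeds $\delta$, because $\epsilon\ge10\sqrt\delta$. This is a contradiction, so $M>n/2\ge c\,\beta qs/\epsilon^2$. ∎
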